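# Limits of Spectral Sparsity Bounds in Non-Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Bayesian network (BN) with maximum in-degree $k$, the largest eigenvalue $\lambda_1$ of the normalized inverse covariance matrix is at most $k+1$. Duttweiler et al. (2023b) use this bound to test whether $k=1$, and leave non-linear networks as an open direction. We study how large $\lambda_1$ can be on $p$ variables when linearity is replaced by the condition that each variable ignores its parents with probability at least $1-\eta$, with $k$ and $\eta\in(0,1)$ fixed. For $k=1$ the supremum is $(1+o(1))\log p/\log\log p$, and over trees of height $D$ and any size it is exactly $D+1/(1-\eta)$. For $k\ge2$ there is a threshold at $k\eta=1$. The supremum has order $p/\log p$ above it, is $O(p^{1-\delta})$ for some $\delta>0$ below it, and has order $\sqrt p$ for small $\eta$. We also construct trees with Gaussian errors and smooth, arbitrarily small link functions on which the Type I error of the test tends to one.

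## 1 Introduction

A Bayesian network (BN) describes a joint distribution through a directed acyclic graph (DAG), with each variable drawn conditionally on its parents. Many algorithms for discovering this graph need a bound on the number of parents, so it is useful to be able to check such a bound beforehand.

For linear BNs, Duttweiler et al. (2023a) showed that the largest eigenvalue $\lambda_1$ of the normalized inverse covariance matrix exceeds the maximum in-degree by at most one. Duttweiler et al. (2023b) turned this into a test which rejects in-degree one when $\lambda_1$ is significantly above 2. The test stayed conservative in their non-linear simulations, although it had little power. This suggests that some version of the eigenvalue bound might survive without linearity, at least when the dependence on parents is weak.

In this paper we find out how much survives. No bound depending only on the in-degree holds, however weak the dependence. For trees with dependence of bounded strength, a very slowly growing bound does hold, and we determine it with its sharp constant. With two or more parents the growth is polynomial, and its exponent changes at a percolation threshold.

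Loh and Wainwright (2013) showed that the inverse covariance matrix of a binary tree respects the graph, while larger state spaces and other graphs generally require additional features. Guo and Zhang (2019) bounded the extreme eigenvalues of correlation matrices of transformed Gaussian variables. Neither bounds $\lambda_1$ for non-linear BNs, and we know of no earlier bound beyond the trivial $\lambda_1\le p$. Our threshold is the one that Evans and Schulman (1999) found for information flow in noisy circuits, which Polyanskiy and Wu (2017) expressed through percolation. The constructions and arguments we borrow are credited where they are used.

Section 2 gives definitions and two basic lemmas. Section 3 states the main results, and Section 4 discusses what remains open. Appendix A contains the proofs for in-degree one, and Appendix B the proofs for larger in-degrees.

## 2 Background

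### 2.1 Non-Linear Bayesian Networks

**Definition 1.** Let $G$ be a DAG on $1,\dots,p$, numbered in topological order, with parent sets $pa(i)$ and maximum in-degree $\nabla_G$. A real random vector $X$ is a *Bayesian network* on $G$ if the law of $X_i$ given $X_1,\dots,X_{i-1}$ is a kernel $Q_i(\cdot\mid X_{pa(i)})$. We always assume $0<\mathrm{Var}(X_i)<\infty$.

When $\nabla_G\le1$ we call $G$ a *forest* and write $\pi(i)$ for the parent of $i$. Its *height* is the largest number of edges on a directed path.

**Definition 2.** Let $\Sigma=\mathrm{Cov}(X)$ and $P=\Sigma^{-1}$, and let $P_d$ be the diagonal part of $P$. The *normalized inverse covariance matrix* is $\Omega=P_d^{-1/2}PP_d^{-1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$.

### 2.2 Strength of Dependence

For a random variable $A$ we write $\|A\|=(\mathrm EA^2)^{1/2}$.

**Definition 3.** A BN has *transmission* $\eta\in(0,1)$ if each kernel can be written as
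$$Q_i(\cdot\mid x)=(1-\eta)\nu_i+\eta\,Q_i'(\cdot\mid x)$$
for a probability measure $\nu_i$ and a kernel $Q_i'$. It has *maximal correlation* at most $\rho$ if
$$\|\mathrm E[g(X_i)\mid X_{pa(i)}]\|\le\rho\|g(X_i)\|$$
for every $i$ and every centered, square integrable $g(X_i)$.

The first condition is Doeblin's minorization. It holds for every finite BN with positive probability tables, for some $\eta<1$. It also holds for the *additive network*
$$X_i=f_i(X_{pa(i)})+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N(0,1),\qquad |f_i|\le a,\tag{1}$$
with $\eta=\Pr(|\epsilon_1|\le a)$, since each conditional density is at least the standard normal density at $|y|+a$. The second condition also allows linear Gaussian networks.

A BN with transmission $\eta$ can be generated from independent pairs $\omega_i=(o_i,U_i)$, where $o_i$ is Bernoulli($\eta$) and $U_i$ is an independent uniform variable. If $o_i=1$ we call $i$ *open* and use $U_i$ to draw from $Q_i'$. Otherwise we use $U_i$ to draw from $\nu_i$.

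**Lemma 1.** *Transmission $\eta$ implies maximal correlation at most $\sqrt\eta$.*

**Proof:** Let $A=\int g\,dQ_i'(\cdot\mid X_{pa(i)})$. Then $\mathrm{Var}\,\mathrm E[g(X_i)\mid X_{pa(i)}]=\eta^2\mathrm{Var}A$, while $\mathrm{Var}\,g(X_i)\ge\eta\,\mathrm{Var}(g(X_i)\mid o_i=1)\ge\eta\,\mathrm{Var}A$. $\blacksquare$

If $\rho<1$, no variable is a function of the earlier ones, so $\Sigma$ is invertible.

### 2.3 Some Facts About $\Omega$

Rescaling variables does not change the spectrum of $\Omega$. A group of variables uncorrelated with all others forms a diagonal block of $\Omega$. In particular, any example may be padded with independent variables.

**Lemma 2.** *For $c\ne0$ let $\mathcal R(c)=\big(\sum_ic_i^2/P_{ii}\big)/\mathrm{Var}(c^TX)$.*

*(a) We have $\lambda_1=\max_c\mathcal R(c)$. Moreover, $\lambda_r$ is at most the maximum of $\mathcal R$ on any subspace of codimension less than $r$.*

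*(b) Any linear combination of the variables in which $X_i$ has coefficient $c_i$ has variance at least $c_i^2/P_{ii}$.*

*(c) Suppose $Y=BU+W$, where $\mathrm{Cov}(U)=I$, $\mathrm{Cov}(U,W)=0$ and $\mathrm{Cov}(W)=\Gamma\succ0$. Then the inverse covariance matrix of $(U,Y)$ has diagonal blocks $I+B^T\Gamma^{-1}B$ and $\Gamma^{-1}$.*

**Proof:** With $c=P_d^{1/2}z$ we have $\mathcal R(c)=z^Tz/z^T\Omega^{-1}z$, so (a) is the Courant–Fischer theorem. Part (b) holds because $1/P_{ii}$ is the residual variance in the linear regression of $X_i$ on the other variables. Part (c) is block inversion. $\blacksquare$

## 3 Main Results

### 3.1 Networks with In-Degree One

We begin with a bound which assumes nothing about the form of the kernels.

**Theorem 1.** *Let $X$ be a BN on a forest with $p$ vertices and height $D$, with maximal correlation at most $\rho<1$. Then*
$$\lambda_1\le D+\frac1{1-\rho^2}.$$
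*Moreover, for all integers $\Delta\ge1$ and $1\le r\le p$,*
$$\lambda_r\le\frac{(1+\rho\sqrt\Delta)^2}{1-\rho^2}+1+\frac{\log(p/r)}{\log(\Delta+1)}.$$

The first bound is sharp, and the second is asymptotically sharp after optimizing over $\Delta$.

**Theorem 2.** *Fix $\eta\in(0,1)$, and consider BNs on forests with transmission $\eta$.*

*(a) For each $D\ge1$, the supremum of $\lambda_1$ over those of height $D$, with $p$ unrestricted, is $D+1/(1-\eta)$.*

*(b) As $p/r\to\infty$, the supremum of $\lambda_r$ over those with $p$ vertices is*
$$(1+o(1))\frac{\log(p/r)}{\log\log(p/r)}.$$

*(c) The same asymptotic value is obtained if all variables take values in $\{-1,0,1\}$. It is also obtained over forests of the form (1) with smooth $f_i$, for any fixed $a>0$.*

Three values are necessary in (c). In a binary forest every conditional mean is linear in the parent, so $\Sigma$ is the covariance matrix of a linear forest and $\lambda_1\le2$.

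In our examples the internal variables are uncorrelated, but the magnitude of each carries a faint record of its ancestors. The leaves turn this record back into a mean. The covariance matrix then resembles that of a linear BN in which each leaf has all $D$ of its ancestors as parents.

### 3.2 Consequences for the Hypothesis Test

**Corollary 1.** *For every $a>0$ there is a tree of the form (1), with smooth $f_i$, on which the test of Duttweiler et al. (2023b), at any fixed level, rejects with probability tending to one as the sample size grows.*

This tree has the additive form of their Model $E$. Its link functions differ from the three they simulated, so there is no conflict with their simulation results.

Theorem 1 shows how to repair the test when a bound on $\rho$ is available. The sample eigenvalue is consistent for fixed $p$, so any cut-off strictly above the bound has vanishing Type I error at every such forest. By Theorem 2, no cut-off with this property can be smaller than $(1-o(1))\log p/\log\log p$. A linear BN must have about that many parents at some vertex before its eigenvalue can exceed such a cut-off.

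### 3.3 Networks with Larger In-Degree

Let $\Lambda_{k,\eta}(p)$ be the supremum of $\lambda_1$ over BNs with $p$ vertices, $\nabla_G\le k$ and transmission $\eta$.

**Theorem 3.** *Fix $k\ge2$ and $\eta\in(0,1)$. As $p\to\infty$ the following hold, with constants depending on $k$ and $\eta$.*

*(a) If $k\eta>1$, then $\Lambda_{k,\eta}(p)=\Theta(p/\log p)$.*

*(b) If $k\eta<1$, then $c\sqrt p\le\Lambda_{k,\eta}(p)\le Cp^{1-\delta}$ for some $c,C,\delta>0$.*

*(c) There is $\eta_0(k)>0$ such that $\Lambda_{k,\eta}(p)=\Theta(\sqrt p)$ whenever $\eta\le\eta_0(k)$.*

*The lower bound $c\sqrt p$ is achieved by binary networks of in-degree two whose conditional probabilities all lie within $\eta/2$ of $1/2$.*

Thus, even for nearly fair coins, allowing a second parent changes the worst case from at most 2 to order $\sqrt p$.

## 4 Discussion and Future Work

For a non-linear network, a large value of $\lambda_1$ can rule out a weakly dependent tree. It says much less about larger in-degrees, since two parents already allow values of order $\sqrt p$. These are worst-case statements, and randomly generated networks may behave much better.

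We have not determined the order of $\Lambda_{k,\eta}(p)$ for $\eta_0(k)<\eta\le1/k$. We also do not know where the threshold lies for binary networks, as the lower bound in Theorem 3(a) uses growing state spaces. Finally, our additive examples have small but rapidly oscillating link functions. It would be useful to know the correct cut-off when their derivatives are also bounded.

## Appendix A

Here we prove Theorems 1 and 2 and Corollary 1.

### A.1 The Upper Bound

The argument combines a martingale decomposition with a variant of the heavy and light edges of Sleator and Tarjan (1983).

**Lemma 3.** *Let $X$ be as in Theorem 1, and fix $c\ne0$ and an integer $\Delta\ge0$. Call at most $\Delta$ children of each vertex heavy, and the others light. Suppose every directed path has at most $\ell$ edges $i\to j$ with $j$ light and $c_i\ne0$. Then*
$$\mathcal R(c)\le\frac{(1+\rho\sqrt\Delta)^2}{1-\rho^2}+\ell.$$

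**Proof:** Center $X$. Let $T_i$ consist of $i$ and its descendants, and define
$$F_i=\sum_{j\in T_i}c_jX_j,\qquad g_i=\mathrm E[F_i\mid X_i],\qquad h_i=\mathrm E[g_i\mid X_{\pi(i)}],\qquad d_i=g_i-h_i,$$
with $h_i=0$ at roots. The Markov property gives $g_i=c_iX_i+\sum_{j:\pi(j)=i}h_j$. Induction from the leaves then gives $F_i=h_i+\sum_{j\in T_i}d_j$.

The $d_i$ are martingale differences in topological order. Therefore
$$\mathrm{Var}(c^TX)=\sum_i\|d_i\|^2\ge(1-\rho^2)\sum_i\|g_i\|^2.\tag{2}$$

With sums over the children $j$ of $i$, observe that
$$c_iX_i+\sum_{j\text{ light}}F_j=\Big(g_i-\sum_{j\text{ heavy}}h_j\Big)+\sum_{j\text{ light}}\sum_{l\in T_j}d_l.$$
The term in parentheses is a function of $X_i$, so it is orthogonal to each of these $d_l$. By Lemma 2(b),
$$\frac{c_i^2}{P_{ii}}\le\Big\|g_i-\sum_{j\text{ heavy}}h_j\Big\|^2+\sum_{j\text{ light}}\sum_{l\in T_j}\|d_l\|^2.$$

Now sum over the $i$ with $c_i\ne0$. Each $\|d_l\|^2$ appears at most $\ell$ times. Also,
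$$\sum_i\Big\|\sum_{j\text{ heavy}}h_j\Big\|^2\le\Delta\sum_j\|h_j\|^2\le\Delta\rho^2\sum_j\|g_j\|^2.$$
By Minkowski's inequality the first terms total at most $(1+\rho\sqrt\Delta)^2\sum_i\|g_i\|^2$. Applying (2) completes the proof. $\blacksquare$

**Proof of Theorem 1:** The first bound is Lemma 3 with $\Delta=0$ and $\ell=D$.

For the second, call heavy the $\Delta$ children with the largest subtrees, or all children if there are fewer. A light child $j$ of $i$ then has $|T_j|\le|T_i|/(\Delta+1)$.

The vertices with $|T_i|>p/r$ form a forest with fewer than $r$ leaves. Hence fewer than $r$ vertices have two or more children in this forest. Restrict $c$ to vanish at those vertices. If $c_i\ne0$, every light child $j$ of $i$ then has $|T_j|\le p/r$. A path with $\ell\ge1$ counted edges therefore requires $(\Delta+1)^{\ell-1}\le p/r$. Lemmas 2(a) and 3 give the result. $\blacksquare$

### A.2 A Template for the Examples

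Consider the complete $\Delta$-ary tree of height $D$, and put $b=\Delta^{-1/2}$. For vectors indexed by the leaves, let $\Pi$ be the projection which averages over siblings.

**Lemma 4.** *Suppose that, at internal vertices $i$ and leaves $l$,*
$$H_i=bH_{\pi(i)}+w_iX_i+Z_i,\qquad X_l=\gamma H_{\pi(l)}+N_l,$$
*where $w_i$ and $\gamma>0$ are constants and $H_{\pi(\mathrm{root})}=0$. Suppose the internal $X_i$ and the $Z_i$ are all pairwise uncorrelated, and are uncorrelated with $N$. Suppose also that*
$$\mathrm{Var}(w_iX_i)\ge\alpha^2>0,\qquad\mathrm{Var}(Z_i)\le\beta/\Delta,\qquad\mathrm{Cov}(N)=sI+s'(I-\Pi),$$
*with $s>0$ and $s'\ge0$. Then*
$$\lambda_1\ge\frac1{s+\beta\gamma^2D}\left[\frac D{s^{-1}+(\alpha^2\gamma^2\Delta)^{-1}}+\frac1{(s\Delta)^{-1}+(s+s')^{-1}}\right].$$

**Proof:** For internal $i$, let $u_i$ be the nonnegative unit vector which is constant on the leaves below $i$ and zero elsewhere. Write $u=u_{\mathrm{root}}$. Unrolling the recursion, the vector of leaves is
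$$Y=\gamma\sqrt\Delta\sum_i(w_iX_i+Z_i)u_i+N.$$
After standardizing the internal variables, this reads $Y=\sum_i\theta_iX_iu_i+W$, where $\theta_i^2\ge\alpha^2\gamma^2\Delta$ and $W=\gamma\sqrt\Delta\sum_iZ_iu_i+N$.

Since $\mathrm{Cov}(W)\succeq\mathrm{Cov}(N)$ and $\Pi u_i=u_i$, Lemma 2(c) gives
$$P_{ii}\le1+\theta_i^2/s,\qquad P_{ll}\le(s\Delta)^{-1}+(s+s')^{-1}.$$

Now evaluate $\mathcal R$ at the linear combination
$$u^TW=u^TY-\sum_i\theta_i(u^Tu_i)X_i.$$
The numbers $(u^Tu_i)^2$ sum to one on each of the $D$ internal levels, so its variance is at most $s+\beta\gamma^2D$. In the numerator of $\mathcal R$, the internal vertices contribute at least the first term in brackets, and the leaves at least the second. $\blacksquare$

In all our examples $\beta$, $s$, $1/s$ and $s'$ are bounded. If $\Delta\to\infty$, $\gamma^2D\to0$ and $\alpha^2\gamma^2\Delta\to\infty$, Lemma 4 then gives
$$\lambda_1\ge(1-o(1))(D+1+s'/s).\tag{3}$$

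### A.3 Three Examples

Throughout, $\Delta$ is sufficiently large and $\gamma\le1/2$. Passing information through the magnitudes of uncorrelated variables is familiar from the ARCH models of Engle (1982).

**Example 1 (three values).** Internal variables lie in $\{-1,0,1\}$. Put
$$R_i=2|X_i|-1,\qquad H_i=\tfrac\eta2X_i+bR_i.$$
Given the parent, draw $R_i\in\{\pm1\}$ with mean $H_{\pi(i)}$, and give $X_i$ an independent fair sign. Draw each leaf from $\{\pm1\}$ with mean $\gamma H_{\pi(l)}$. Since $|H_i|\le\eta$, the network has transmission $\eta$.

The recursion holds with $w_i=\eta/2$ and $Z_i=b(R_i-H_{\pi(i)})$. Each of $X_i$, $Z_i$ and $N_l$ has mean zero given the earlier vertices, and $\mathrm E[X_iZ_i]=0$ by symmetry of the sign. By induction $\mathrm ER_i=0$, so $\mathrm{Var}(X_i)=1/2$ and $\mathrm EH_i^2=\eta^2/8+b^2$. Lemma 4 applies with
$$\alpha^2=\eta^2/8,\qquad\beta=1,\qquad s=1-\gamma^2(\eta^2/8+b^2),\qquad s'=0.$$

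**Example 2 (the exact constant).** Take $\Delta$ even and keep the internal variables of Example 1. Each parent of leaves also draws, independently and uniformly, a sign vector $\phi$ which is indexed by its children and sums to zero. With independent Bernoulli($\eta$) variables $o_l$, set
$$X_l=o_l\,(\phi_l+\gamma H_{\pi(l)}/\eta).$$
Then $N_l=\eta\phi_l+(o_l-\eta)(\phi_l+\gamma H_{\pi(l)}/\eta)$. Lemma 4 applies with the same $\alpha$ and $\beta$, and with
$$s=\eta(1-\eta)(1+O(\gamma^2)),\qquad s'=\eta^2\Delta/(\Delta-1).$$

To obtain a BN, the value of each parent must determine its $\phi$. Replace that value by $X_i+\varepsilon\,\mathrm{code}(\phi)$, where $\mathrm{code}$ is an injection into $[0,1]$ and $0<\varepsilon<1$. The result is a BN with transmission $\eta$, and its covariance matrix converges to the one just analyzed as $\varepsilon\to0$.

**Example 3 (Gaussian errors).** We may assume $a<1$. Put $\tau=(1-\cos a)/4$ and $\kappa=\tau/(4\log\Delta)$. Choose a smooth odd function $\chi$ with $\chi(x)=x$ on $[0,\log\Delta]$ and $0\le\chi(x)\le\min(x,2\log\Delta)$ for $x\ge0$. Define
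$$h(x)=\kappa\chi(x)+b(\sqrt e\cos x-1+2\tau),\qquad g(x)=\arccos\big(1-2\tau+h(x)\big).$$
We have $|h|\le\tau/2+3b\le\tau$, so $g$ is smooth and takes values in $(0,a)$.

For now, let $S_i$ be independent fair signs. Let the root be standard normal, and at the other internal vertices and the leaves set
$$X_i=S_i\,g(X_{\pi(i)})+\epsilon_i,\qquad X_l=\gamma h(X_{\pi(l)})+\epsilon_l.$$

Put $H_i=h(X_i)$. Each internal $X_i$ is symmetric given its parent. Below the root we have $\mathrm E[\sqrt e\cos X_i\mid X_{\pi(i)}]=\cos g(X_{\pi(i)})$, so $H_i-bH_{\pi(i)}$ has mean zero given the earlier vertices. At every internal vertex, let $w_i$ be the regression coefficient of $H_i-bH_{\pi(i)}$ on $X_i$, and let $Z_i$ be the remainder. All the correlations in Lemma 4 then vanish.

Since $|X_i|\le1+|\epsilon_i|$, we have $\|\chi(X_i)-X_i\|^2=O(\Delta^{-2})$. Therefore
$$\mathrm{Var}(Z_i)\le2\kappa^2\|\chi(X_i)-X_i\|^2+2eb^2\le6/\Delta.$$
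By symmetry, $w_i=\kappa\,\mathrm E[X_i\chi(X_i)]/\mathrm EX_i^2\ge\kappa/2$. As $\mathrm{Var}(X_i)\ge1$, Lemma 4 applies with $\alpha=\kappa/2$, $\beta=6$, $s=1$ and $s'=0$.

We now remove the random signs one at a time. Any first or second moment of $X$ has the form $\mathrm E[A_0+A_1S_i]=\mathrm EA_0$, where $A_0$ and $A_1$ are integrable functions of the errors and the other signs. Replace $S_i$ by $\mathrm{sign}\sin(tX_{\pi(i)})$. Because $X_{\pi(i)}$ has a density, the moment changes by
$$\int\psi(x)\,\mathrm{sign}\sin(tx)\,dx$$
for an integrable $\psi$ not depending on $t$. This tends to zero as $t\to\infty$, by the Riemann–Lebesgue lemma for periodic functions of mean zero.

Finally, smooth each square wave on a set of small Lebesgue measure, keeping its values in $[-1,1]$. This changes $X$ only on an event of small probability. Since $|X_j|\le1+|\epsilon_j|$, it changes the moments arbitrarily little. We obtain networks of the form (1), with smooth $f_i$, whose $\lambda_1$ is arbitrarily close to that of the network with random signs.

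### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2:** Write $q=p/r$. The upper bounds follow from Lemma 1 and Theorem 1, taking $\Delta=\lceil\log q/(\log\log q)^2\rceil$ in (b) and (c).

For the lower bound in (a), use Example 2 with $D$ fixed, $\gamma^2=\Delta^{-1/2}$ and $\Delta\to\infty$. Then $1+s'/s\to1/(1-\eta)$, and (3) applies.

For (b) and (c), use Examples 1 and 3 with
$$\Delta=\lceil D\log^4D\rceil,\qquad\gamma^2=1/(D\log D).$$
In both, $\alpha$ is at least a constant times $1/\log\Delta$, so (3) gives $\lambda_1\ge(1-o(1))D$ as $D\to\infty$. The tree has at most $2\Delta^D$ vertices, and the largest $D$ with $2\Delta^D\le q$ is $(1+o(1))\log q/\log\log q$. Taking $r$ independent copies and padding to $p$ vertices gives the same lower bound for $\lambda_r$. $\blacksquare$

**Proof of Corollary 1:** Decrease $a$ until (1) has transmission $1/4$. Use Example 3 with $D=2$ and $\gamma^2=\Delta^{-1/2}$. By (3), $\lambda_1>5/2$ for large $\Delta$. Lemma 3, with no heavy children and $c_{\mathrm{root}}=0$, gives $\lambda_2\le4/3+1<\lambda_1$.

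The statistic of Duttweiler et al. (2023b) is $(\hat\lambda_1^{c*}-2)/\hat\sigma$, where $\hat\lambda_1^{c*}$ is the sample eigenvalue after shrinkage and bias correction. The sample covariance matrix converges almost surely, so their estimated covariance matrix of $\hat\Omega$ is $O(1/n)$. Since $\mathrm{tr}(\Omega^2)>p$ and $\lambda_1$ is simple, the shrinkage weight, the correction and $\hat\sigma$ all tend to zero. The statistic therefore tends to infinity. $\blacksquare$

## Appendix B

Here we prove Theorem 3. Section B.1 gives its three upper bounds, and Sections B.2 and B.3 give its two lower bounds.

### B.1 The Upper Bounds

Standardize the variables, and choose $F=c^TX$ with $\|F\|=1$ and $\mathcal R(c)=\lambda_1$. By changing signs of variables we may assume $c_i\ge0$. Lemma 2(b), applied to $F$ and to $c_iX_i$, gives $c_i^2/P_{ii}\le\min(1,c_i^2)$. Hence
$$\lambda_1\le\sum_i\min(1,c_i).\tag{4}$$

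Generate $X$ from the pairs $\omega_i$ of Section 2.2, and put $\xi_i=X_i-\mathrm E[X_i\mid X_{pa(i)}]$. By Lemma 1, $\mathrm E[\xi_iX_i]=\|\xi_i\|^2\in[1-\eta,1]$. The variable $\xi_i$ depends only on $\omega_1,\dots,\omega_i$, and it is orthogonal to every square integrable variable which does not depend on $\omega_i$.

Let $\mathcal C_l$ be the set of $i<l$ joined to $l$ by a directed path whose interior vertices are all open. The event $i\in\mathcal C_l$ depends only on the $o_j$ with $i<j<l$. Define
$$E_{il}=\{i\in\mathcal C_l,\ o_l=1\},\qquad M_l=\sum_{i\in\mathcal C_l}|\xi_i|.$$

For $l\ne i$, a change in $\omega_i$ can alter $X_l$ only on $E_{il}$. Therefore, if $q_i$ is a bounded function of $o_{i+1},\dots,o_p$, then
$$\mathrm E[\xi_iq_iX_i]=\|\xi_i\|^2\,\mathrm Eq_i,\qquad\mathrm E[\xi_iq_iX_l]=\mathrm E[\xi_iq_iX_l1_{E_{il}}]\quad(l\ne i).\tag{5}$$

**The bound $O(p/\log p)$.** Let $A$ be the set of vertices with at most $\Delta$ children. Let $q_i$ indicate that no child of $i$ is open, and put $\Psi=\sum_{i\in A}\xi_iq_i$. By (5),
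$$\mathrm E[\Psi F]\ge(1-\eta)^{\Delta+1}\sum_{i\in A}c_i.$$
For $i<l$, the terms $\xi_iq_i$ and $\xi_lq_l$ are orthogonal unless $i\in pa(l)$, so $\|\Psi\|^2\le(1+2k)p$. At most $kp/\Delta$ vertices lie outside $A$. Thus (4) gives
$$\lambda_1\le(1-\eta)^{-\Delta-1}\sqrt{(1+2k)p}+kp/\Delta.$$
Choosing the real number $\Delta$ so that $(1-\eta)^{-\Delta}=p^{1/4}$ gives the claim.

The other two bounds need the following lemma.

**Lemma 5.** *If $k\eta<1$, there is a finite $K=K(k,\eta)$, nondecreasing in $\eta$, such that $\mathrm E|\mathcal C_l|\le K^2$ and $\|M_l\|\le K$ for all $l$.*

**Proof:** Explore $\mathcal C_l$ from the parents of $l$. At each step reveal $o_i$ at the largest discovered vertex not yet examined, and add its parents if it is open. If $|\mathcal C_l|>j$, the first $j$ revealed coins include more than $j/k-1$ ones. Since $\eta<1/k$, Hoeffding's inequality gives an exponential tail bound depending only on $k$ and $\eta$. We may therefore choose $K$, nondecreasing in $\eta$, with $2\mathrm E|\mathcal C_l|^3\le K^2$.

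Let $n_i=1+|\{j\in\mathcal C_l:j>i\}|$. These numbers are distinct on $\mathcal C_l$, and $\sum_{j\ge1}j^{-2}<2$. By the Cauchy–Schwarz inequality,
$$M_l^2\le2\sum_i1\{i\in\mathcal C_l\}\,n_i^2\,\xi_i^2.$$
The factor $1\{i\in\mathcal C_l\}n_i^2$ depends only on coins after $i$, so it is independent of $\xi_i$. Hence $\mathrm EM_l^2\le2\mathrm E|\mathcal C_l|^3\le K^2$. $\blacksquare$

**The bound $O(\sqrt p)$.** Put $\Psi=\sum_i\xi_i$, so that $\|\Psi\|^2\le p$. By (5) and the independence of $o_l$ and $M_l$,
$$\mathrm E[\Psi X_l]\ge1-\eta-\mathrm E[|X_l|o_lM_l]\ge1-\eta-\sqrt\eta\,K.$$
This is at least $1/2$ for all $\eta$ up to some $\eta_0(k)>0$. Then $\sum_lc_l\le2\,\mathrm E[\Psi F]\le2\sqrt p$, and (4) gives $\lambda_1\le2\sqrt p$.

**The bound $O(p^{1-\delta})$.** Assume $k\eta<1$. We remove vertices in rounds, starting from the set $V_0$ of all vertices. Define
$$\mu_t(i)=\sum_{l\in V_t}\Pr(E_{il}),\qquad A_t=\{i\in V_t:\mu_t(i)\le2K^2\},\qquad V_{t+1}=V_t\setminus A_t.$$
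Since $\sum_i\mu_t(i)\le K^2|V_t|$, we have $|V_{t+1}|\le|V_t|/2$.

Fix $t$. For $i\in A_t$, let $q_i$ indicate that none of the events $E_{il}$ with $l\in V_t$ occurs. Decreasing events of independent coins are positively correlated (Harris, 1960), and $\Pr(E_{il})\le\eta$. Therefore
$$\mathrm Eq_i\ge\prod_{l\in V_t}\big(1-\Pr(E_{il})\big)\ge\exp\Big(-\frac{2K^2}{1-\eta}\Big)=:\theta.$$

Put $\Psi=\sum_{i\in A_t}\xi_iq_i$ and $\sigma_t=\sum_{l\notin V_t}c_l$. By (5), $\xi_iq_i$ is orthogonal to $X_l$ for $l\in V_t\setminus\{i\}$. For $l\notin V_t$ we have $|\mathrm E[\Psi X_l]|\le\mathrm E[|X_l|M_l]\le K$. Thus
$$\mathrm E[\Psi F]\ge(1-\eta)\theta\sum_{i\in A_t}c_i-K\sigma_t.$$

To bound $\|\Psi\|$, take $i<l$ in $A_t$. If $i\notin\mathcal C_l$, no open path from $i$ can use $l$. So $\xi_iq_iq_l1\{i\notin\mathcal C_l\}$ does not depend on $\omega_l$, and it is orthogonal to $\xi_l$. It follows that
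$$\|\Psi\|^2\le\sum_{l\in A_t}\big(1+2\mathrm E[|\xi_l|M_l]\big)\le(1+2K)p.$$

The last two displays give $\sigma_{t+1}+\sqrt p\le B(\sigma_t+\sqrt p)$ for a constant $B=B(k,\eta)>1$. Since $\sigma_0=0$, inequality (4) yields
$$\lambda_1\le\sigma_t+|V_t|\le B^t\sqrt p+2^{-t}p.$$
Taking $t=\lfloor\log p/(2\log(2B))\rfloor$ gives $\lambda_1\le4p^{1-\delta}$ with $\delta=\log2/(2\log(2B))$. $\blacksquare$

### B.2 A Binary Network with $\lambda_1\ge c\sqrt p$

For every large even $m$ there is a 3-regular graph on $m$ vertices whose second adjacency eigenvalue is at most $2.9$ (Friedman, 2008). Let $B$ be its signed vertex–edge incidence matrix. The Laplacian $L=BB^T$ satisfies $L\mathbf 1=0$, and its other eigenvalues are at least $1/10$.

All variables take values $\pm1$. The roots are independent fair signs: one variable $X_0$, one $X_i$ for each vertex, and one $R_e$ for each edge. For a vertex $i$, write $r_1,r_2,r_3$ for the three nonzero terms $B_{ie}R_e$. For each $i$ and each $t=1,\dots,m$, add five new variables as follows.

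| Variable | Mean given its two parents |
|---|---|
| $T_0$ | $\eta X_0X_i$ |
| $T_1$ | $\eta(T_0+\eta r_1)/2$ |
| $T_2$ | $\eta^2(r_2+r_3)/2$ |
| $T_3$ | $\eta(T_1+T_2)/2$ |
| $Y_{it}$ | $\eta X_0T_3$ |

Every conditional mean lies in $[-\eta,\eta]$, so the network has transmission $\eta$. It has $O(m^2)$ vertices. Given the roots, the $Y_{it}$ are independent, with means $\kappa(X_i+X_0(BR)_i)$, where $\kappa=\eta^4/4$.

The law is unchanged if we negate $X_0$, all $X_i$ and all $Y_{it}$ together. These variables are therefore uncorrelated with all the $R$ and $T$ variables. Also, $X_0$ is uncorrelated with the $X_i$ and the $Y_{it}$. Hence the $X_i$ with $i\ge1$ and the $Y_{it}$ form a block of $\Omega$.

The residuals $W_{it}=Y_{it}-\kappa X_i$ are uncorrelated with $X_1,\dots,X_m$, and have covariance matrix
$$\Gamma=\kappa^2L\otimes\mathbf 1\mathbf 1^T+sI,\qquad s=1-4\kappa^2\ge3/4.$$
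By Lemma 2(c),
$$P_{ii}=1+\kappa^2m\big[(\kappa^2mL+sI)^{-1}\big]_{ii}\le1+\kappa^2/s+10\le12.$$
The sum of all the $W_{it}$ has variance $sm^2$, and its coefficient on each $X_i$ is $-\kappa m$. Lemma 2(a) gives $\lambda_1\ge\kappa^2m/12$. Taking $m$ of order $\sqrt p$ and padding completes the proof. $\blacksquare$

### B.3 A Network with $\lambda_1\ge cp/\log p$

Assume $k\eta>1$, and let $X_1,\dots,X_m$ be independent fair signs. We compute $S=\sum_iX_i$ reliably while hiding all partial sums from the covariance matrix. The redundancy follows von Neumann (1956), and the random wiring follows Makur et al. (2020).

The function $\psi(x)=\eta(1-(1-x)^k)$ is increasing and concave on $[0,1]$, with $\psi'(0)>1$. It has a unique positive fixed point $x^*$. Put $x_0=x^*/2$. By concavity there is $\theta\in(0,1)$ such that
$$|\psi(x)-x^*|\le\theta|x-x^*|\qquad\text{for }x\ge x_0.\tag{6}$$

The remaining vertices are arranged in layers. Each is either *informed*, in which case it stores a partial sum, or uninformed. A vertex which is not open is uninformed. There are two kinds of layer.

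- In an *addition layer* for $X_i$, each vertex has as parents $X_i$ and one uniformly chosen vertex of the preceding layer. If it is open and that vertex is informed, it stores that vertex's sum plus $X_i$. For $i=1$, its only parent is $X_1$, which it stores when open.
- In a *copy layer*, each vertex chooses $k$ parents uniformly, with replacement, from the preceding layer. If it is open and one of them is informed, it stores the same sum.

Average over both the wiring and the coins. If a fraction $x$ of one layer is informed, the vertices of the next are informed independently, with probability $\eta x$ in an addition layer and $\psi(x)$ in a copy layer.

Choose $n_0$ so that the $n_0$-fold iterate of $\psi$ sends $\eta x_0$ above $x_0$. For $i=1,\dots,m$ in turn, use one addition layer followed by $n_0$ copy layers, all of width $m'$. Finish with $\lceil\log m/\log\theta^{-2}\rceil$ copy layers of width $m$.

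By continuity and monotonicity there is a constant $\varepsilon>0$ with the following property. If no informed fraction falls more than $\varepsilon$ below its conditional mean, then the fraction is at least $x_0$ at the end of each of the $m$ stages and in each finishing layer. Take $m'=\lceil2\varepsilon^{-2}\log m\rceil$. By Hoeffding's inequality and a union bound, the exceptional event has probability $O(m^{-3})$. The network has $O(m\log m)$ vertices.

Let $\hat x_t$ be the informed fraction after $t$ finishing layers. By (6),
$$\mathrm E(\hat x_{t+1}-x^*)^2\le\theta^2\,\mathrm E(\hat x_t-x^*)^2+1/m+O(m^{-3}).$$
The last fraction $\hat x$ therefore satisfies $\mathrm E(\hat x-x^*)^2=O(1/m)$. Fix one wiring for which this bound holds.

We now assign real values. A vertex in the last layer takes the value $Y_j=I_jS$, where $I_j$ indicates that it is informed. Every other layer vertex takes an independent fair sign times a magnitude. The magnitude is 1 if the vertex is uninformed, and $m+2$ plus its stored sum otherwise. Children read only this magnitude, so each such vertex is uncorrelated with every other variable. The resulting BN has in-degree at most $k$ and transmission $\eta$.

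The $I_j$ are independent of $X_1,\dots,X_m$, so each $Y_j$ has the same covariance with every $X_i$. After linear regression on all other variables, the residual covariance matrix of $(X_1,\dots,X_m)$ is thus $I-\tau\mathbf 1\mathbf 1^T$ for some $\tau\ge0$. The residual variance of $S$ satisfies
$$m(1-m\tau)\le\mathrm E\Big(S-\frac1{mx^*}\sum_jY_j\Big)^2=\frac{m\,\mathrm E(\hat x-x^*)^2}{(x^*)^2}\le C.$$

The corresponding block of $P$ is the inverse of this residual covariance matrix. It equals $I+u\mathbf 1\mathbf 1^T$, where $z:=1+mu=1/(1-m\tau)\ge m/C$. Since $\lambda_1$ is at least the largest eigenvalue of any principal submatrix of $\Omega$,
$$\lambda_1\ge\frac z{1+u}\ge\frac z{1+z/m}\ge\frac m{C+1}.$$
Taking $m$ of order $p/\log p$ and padding completes the proof of Theorem 3. $\blacksquare$
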